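# How Much Independence Does a Tensor Sketch Need? A Sharp Threshold for t-wise Independent Gaussian Test Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for sketched low-rank approximation usually assume fully independent Gaussian test matrices, but a streaming algorithm must regenerate these matrices from a short seed. We determine what survives when the entries are only $t$-wise independent. Let the target rank $r$ tend to infinity and let the sketch size satisfy $k\ge r+r^{1-c_0}$, where $c_0>0$ is a small absolute constant. We prove that the worst-case failure probability of the randomized range finder is

$$\min\Big\{1,\ r\Big/\sum_{j=0}^{\lfloor t/4\rfloor}(k/r)^j\Big\}+o(1)$$

when $t\equiv0,1\pmod 4$. For other $t\ge 2$, the ratio in this formula is determined within a factor of 10. Outside the failure event, the Gaussian error bound holds with asymptotically the same constant. On it, the error can exceed the optimum by any prescribed factor, for inputs whose side lengths are polynomial in $k$ and that factor. Thus a fixed $t\ge4$ requires $k$ of order $r^{1+1/\lfloor t/4\rfloor}$. For tensors of fixed order, one-pass Tucker compression with factor sketches of size $2r$ and a core sketch of side $4r+1$ has its threshold at $t=4\log_2r+O(1)$.

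## 1 Introduction

### 1.1 Motivation

A tensor that is too large for memory can be compressed to Tucker format in one pass by keeping a few random linear images of it [1, 2]. The test matrices that define these images can be far larger than the images themselves. The method of [1] therefore stores only the state of a pseudo-random generator, although its analysis assumes independent entries. That paper asks what can be proved under a weak hypothesis such as pairwise independence.

Bounded independence is a natural hypothesis here. Polynomial hashing provides it, and the equidistribution property of the Mersenne Twister [9] is a finite-precision form of it. The question is how much of it guarantees an accurate sketch.

We answer this question for large rank. The answer has three parts.

1. There is a sharp threshold, governed by the ratio in the abstract. For $k=2r$ it lies at $t=4\log_2 r+O(1)$.
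2. Above the threshold, every $t$-wise independent Gaussian test matrix obeys the Gaussian error bound, up to $1+o(1)$ and outside an event of vanishing probability. Below it, some such matrix gives no relative-error guarantee.
3. Both facts follow from a law for outlying singular values of a sketched subspace. This law also shows how far the Bai–Yin edges can move under logarithmic independence.

**The Streaming Model.** The input $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ is the result of a sequence of linear updates, fixed independently of the test matrices. All sketches are linear, so only the final tensor matters.

### 1.2 Review of Previous Work

**Pass-Efficient Low-Rank Approximation.** Halko, Martinsson and Tropp [3] proved the factor $1+r/(k-r-1)$ for the Gaussian range finder. Epperly and Webber [8] give sharp and minimax versions. The Tucker sketch and its Gaussian analysis appear in [1, 2], and we reuse their decomposition of the error. Saibaba and Międlar [7] treat non-Gaussian test matrices with independent entries or columns.

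**Sketching with Limited Independence.** Clarkson and Woodruff [4] obtain sketches of size linear in $r$ from $O(r)$-wise independent signs. The trace moment method needs only $O(\log r)$-wise independence, as in Nelson and Nguyen [5]. Embeddings of optimal dimension from polylogarithmically many random bits are constructed in [6]. These are sufficient conditions. We know of no earlier proof that logarithmic independence is necessary for low-rank approximation with $O(r)$ columns, nor of an earlier sharp threshold. Pătraşcu and Thorup [10] settled questions of this type for hashing.

**Moment Problems.** Benjamini, Gurel-Gurevich and Peled [11] relate sums of $t$-wise independent bits to the classical moment problem. Our upper bound is the trace method with the classical extremal polynomial [19]. The converse is the main contribution. It is related in spirit to hiding a negative spike in a Wishart matrix from low-degree tests [12], but we need all joint moments to agree exactly. Its ingredients include Radau and Lobatto quadrature, the correction of an approximate equal-weight quadrature to an exact one (compare [13]), and dithered rounding [14].

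## 2 Methodology

### 2.1 Notation

We write $X^{(n)}\in\mathbb R^{I_n\times I_{(-n)}}$ for the mode-$n$ unfolding and $\times_n$ for the mode product. The total tail energy is

$$\tau^2=\sum_{n=1}^N\sum_{j>r}\sigma_j^2(X^{(n)}).$$

A random matrix is *$t$-wise Gaussian* if any set of at most $t$ entries consists of independent standard normal variables. A *$t$-wise sign* matrix is defined in the same way with uniform signs. In both cases, a polynomial of degree at most $t$ in the entries has the same expectation as under full independence.

Throughout, $c_0>0$ is a sufficiently small absolute constant, and

$$t\ge2,\qquad d=\lfloor t/4\rfloor,\qquad k\ge r+r^{1-c_0},\qquad y=r/k. \tag{2.1}$$

The letter $C$ denotes absolute constants. The symbol $o(1)$ tends to zero as $r\to\infty$, uniformly in all other parameters except the order $N$, which is fixed. Put

$$\Gamma(r,k,t)=\frac{r}{\sum_{j=0}^d(k/r)^j},\qquad \varphi(r,k,t)=\min\{1,\Gamma(r,k,t)\}. \tag{2.2}$$

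Let $\varphi_-=\varphi$ if $t\equiv0,1\pmod4$, and $\varphi_-=\min\{1,\Gamma/10\}$ otherwise.

### 2.2 Sketching and Recovery

We use the algorithms of [1] without change. Assume $I_n\ge k$. Given $\Omega_n\in\mathbb R^{I_{(-n)}\times k}$ and $\Phi_n\in\mathbb R^{s\times I_n}$, the sketches are

$$G_n=X^{(n)}\Omega_n,\qquad \mathcal Z=\mathcal X\times_1\Phi_1\cdots\times_N\Phi_N.$$

Let $Q_n\in\mathbb R^{I_n\times k}$ be the orthonormal factor in a QR factorization of $G_n$, and let $\Pi_n=Q_nQ_n^\top$. The two-pass and one-pass outputs are

$$\hat{\mathcal X}_2=\mathcal X\times_1\Pi_1\cdots\times_N\Pi_N,\qquad 
\hat{\mathcal X}_1=\mathcal Z\times_1Q_1(\Phi_1Q_1)^\dagger\cdots\times_NQ_N(\Phi_NQ_N)^\dagger .$$

### 2.3 The Spectrum of a Sketched Subspace

Let $V$ have $r$ orthonormal columns and let $\Omega$ have $k$ columns. Set

$$Y=V^\top\Omega,\qquad H=YY^\top/k,\qquad J=(H-(1+y)\mathrm{Id})/\sqrt y .$$

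An eigenvalue $x$ of $J$ corresponds to the eigenvalue $\lambda(x)=1+y+\sqrt y\,x$ of $H$. A zero eigenvalue of $H$ corresponds to $z_0=-(y^{1/2}+y^{-1/2})$. In this coordinate the Marchenko–Pastur law is

$$d\mu(x)=\frac{\sqrt{4-x^2}}{2\pi\lambda(x)}\,dx,\qquad x\in[-2,2].$$

Let $P_0,P_1,\dots$ be its orthonormal polynomials, and let $K_d(z)=\sum_{j\le d}P_j(z)^2$. Lemma E.1 shows that $r/K_d(z_0)=\Gamma(r,k,t)$.

We call $z$ *admissible* if $z\ge z_0$ and $|z|\ge2+r^{-3c_0}$. By (2.1), $(1-\sqrt y)^2\ge r^{-2c_0}/16$, so $z_0$ is admissible for large $r$.

## 3 Main Theorem

**Theorem 3.1.** *Fix $N\ge2$, assume (2.1), and let $s\ge2k$.*

*(a) Let $\mathcal X$ be any tensor with all $I_n\ge k$. Let the $2N$ test matrices be mutually independent, and let each be $t$-wise Gaussian. There are events $\mathcal E_1\subseteq\mathcal E_2$ with*

$$\mathbb P(\mathcal E_2)\ge(1-\varphi(r,k,t))^N-o(1),$$
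$$\mathbb P(\mathcal E_1)\ge(1-\varphi(r,k,t))^N(1-\varphi(k,s,t))^N-o(1),$$

*such that*

$$\mathbb E\big[1_{\mathcal E_2}\|\mathcal X-\hat{\mathcal X}_2\|_F^2\big]\le(1+o(1))\Big(1+\frac r{k-r}\Big)\tau^2, \tag{3.1}$$

$$\mathbb E\big[1_{\mathcal E_1}\|\mathcal X-\hat{\mathcal X}_1\|_F^2\big]\le(1+o(1))\Big(1+\frac k{s-k}\Big)\Big(1+\frac r{k-r}\Big)\tau^2. \tag{3.2}$$

*(b) For every $\Lambda\ge1$ there are a tensor $\mathcal X$, with $\tau>0$ and side lengths at most $(Nk\Lambda)^C$, and mutually independent $t$-wise Gaussian matrices $\Omega_n$ with the following property. With probability at least $1-(1-\varphi_-(r,k,t))^N-o(1)$,*

$$\min_{\mathcal C}\|\mathcal X-\mathcal C\times_1Q_1\cdots\times_NQ_N\|_F^2\ \ge\ \Lambda\tau^2. \tag{3.3}$$

*Part (b) also holds with $t$-wise sign matrices.*

When $t\equiv0,1\pmod4$, the probabilities of $\mathcal E_2$ and of (3.3) given by these bounds are complementary up to $o(1)$. The proof treats each mode separately, so it gives the same statements for the matrix range finder with exponent $1$ in place of $N$. Since (3.3) holds for every core, neither a second pass nor a fixed-rank truncation repairs the failure.

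The theorem rests on the following law for outliers.

**Theorem 3.2.** *Assume (2.1) and let $z$ be admissible.*

*(a) For every $V$ and every $t$-wise Gaussian $\Omega$, the probability that $J$ has an eigenvalue $x$ with $x/z\ge1$ is at most $\min\{1,r/K_d(z)\}+o(1)$.*

*(b) Let $0<\eta\le1/2$, and let $m\ge(k/\eta)^C$ be a power of two. Let the columns of $V\in\mathbb R^{rm\times r}$ be the normalized indicators of $r$ disjoint sets of size $m$. If $t\equiv0,1\pmod4$, there is a $t$-wise Gaussian $\Omega$ such that $Y$ has a singular value within $\eta$ of $\sqrt{k\lambda(z)}$ with probability at least*

$$\min\{1,r/K_d(z)\}-o(1).$$

*For $z=z_0$ and any $t\ge2$, the same holds with probability at least $\varphi_-(r,k,t)-o(1)$. Part (b) also holds with $t$-wise sign matrices.*

**Corollary 3.3.** *Suppose $r/k\to y_*\in(0,1)$ and $t/\ln r\to\theta\in(0,\infty)$. Put*

$$\lambda_\pm=\max\big\{0,\ 1+y_*\pm2\sqrt{y_*}\cosh(2/\theta)\big\}.$$

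*For all $V$ and all $t$-wise Gaussian $\Omega$, the spectrum of $H$ lies in any fixed neighborhood of $[\lambda_-,\lambda_+]$ with probability tending to one. Each endpoint is the limit in probability of an extreme eigenvalue for suitable $V$ and $\Omega$, in ambient dimension polynomial in $r$.*

As $\theta\to\infty$, these endpoints tend to the Bai–Yin edges $(1\pm\sqrt{y_*})^2$ [15].

## 4 Examples

### 4.1 Four Regimes

If $\Gamma\to0$, then (3.1) holds on an event of probability $1-o(1)$ for all $t$-wise Gaussian test matrices. If $\Gamma\to\infty$, some such matrices satisfy (3.3) with probability $1-o(1)$. Evaluating (2.2) locates the transition.

| Regime | Transition |
|---|---|
| $t=2$ or $3$ | failure for every $k$, since $\Gamma=r$ |
| fixed $t\ge4$ | $k\asymp r^{1+1/\lfloor t/4\rfloor}$ |
| $k/r$ tends to a constant greater than 1 | $t=4\ln r/\ln(k/r)+O(1)$ |
| $k=r+p$, with $r^{1-c_0}\le p=o(r)$ | $t\sim4(r/p)\ln p$ |

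In particular, pairwise independence gives no guarantee, and 4-wise through 7-wise independence require $k$ of order $r^2$. For $k=2r$ and $s=2k+1$ we have $\Gamma(k,s,t)\le2\Gamma(r,k,t)$. Hence the one-pass algorithm also has its transition at $t=4\log_2r+O(1)$.

### 4.2 Sign Matrices

For signs and $t\ge4$, the usual moment argument matches our lower bound up to a constant factor in $k$. Suppose $1\le d\le r$. The sub-Gaussian covariance bound [18, Theorem 4.6.1] gives $\mathbb E\operatorname{tr}(H-\mathrm{Id})^{2d}\le r(Cr/k)^d$ for independent signs, and hence for $t$-wise signs. So $H\succeq\frac12\mathrm{Id}$ except with probability $r(4Cr/k)^d$.

For a unit vector $e\perp V$, 4-wise independence gives $\mathbb E\|Y\Omega^\top e/k\|^2\le r/k$. Inequality (A.1) below then bounds the expected squared error on that event by $1+4r/k$ times the tail energy.

## 5 Conclusion

One ratio, $\Gamma(r,k,t)$, decides whether $t$-wise independence certifies a Gaussian range sketch of large rank. The lower bound concerns the worst $t$-wise independent distribution, so a particular generator may do better. We have not proved that the condition on the core size $s$ is necessary. We also leave open the factor 10 for $t\equiv2,3\pmod4$, and the exact law for oversampling below $r^{1-c_0}$.

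## References

[1] Anonymous. A sketching-based single-pass tensor compression algorithm. Submitted to NIPS, 2018.

[2] Y. Sun, Y. Guo, C. Luo, J. Tropp, M. Udell. Low-rank Tucker approximation of a tensor from streaming data. arXiv:1904.10951.

[3] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[4] K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.

[5] J. Nelson, H. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS, 2013.

[6] S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. arXiv:2311.10680.

[7] A. Saibaba, A. Międlar. Randomized low-rank approximations beyond Gaussian random matrices. arXiv:2308.05814.

[8] E. Epperly, R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

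[9] M. Matsumoto, T. Nishimura. Mersenne twister. *ACM TOMACS* 8, 1998.

[10] M. Pătraşcu, M. Thorup. On the k-independence required by linear probing and minwise independence. ICALP, 2010.

[11] I. Benjamini, O. Gurel-Gurevich, R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261.

[12] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[13] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS* 367, 2015.

[14] R. Gray, T. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory* 39, 1993.

[15] Z. Bai, Y. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[16] I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.* 43, 2002.

[17] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

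[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] G. Szegő. *Orthogonal Polynomials*. AMS, 1975.

## Appendix A Proof for Main Results

In the appendices $r$ is large. We write $\tilde O(a)$ for a quantity of absolute value at most $Cr^{Cc_0}a$. The notation is used finitely many times, and we fix $c_0$ so that every hidden factor is eventually below $r^{1/100}$. For a polynomial $f$, we write $\|f\|=\max_{[-2,2]}|f|$. We also set $d_0=\lceil r^{2c_0}\rceil$.

### A.1 Proof for Theorem 3.1

**Two passes.** Let $V$ contain the top $r$ right singular vectors of $X^{(n)}$, and let $v_j$, $j>r$, be the remaining ones. Apply Lemma B.2 to $V$ and $\Omega_n$, obtaining an event and a matrix $L$. On that event $Y$ has full row rank. The deterministic bound [3, Theorem 9.1] then reads

$$\|(\mathrm{Id}-\Pi_n)X^{(n)}\|_F^2\le\sum_{j>r}\sigma_j^2(X^{(n)})\,\big(1+\|Lv_j\|^2\big). \tag{A.1}$$

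Let $\mathcal E_2$ be the intersection of these $N$ independent events. Projecting one mode at a time gives

$$\|\mathcal X-\hat{\mathcal X}_2\|_F^2\le\sum_n\|(\mathrm{Id}-\Pi_n)X^{(n)}\|_F^2,$$

as in [1, Appendix B]. Lemma B.2 now gives (3.1) and the bound on $\mathbb P(\mathcal E_2)$.

**One pass.** Condition on all $\Omega_n$. Apply Lemma B.2 to $Q_n$ and $\Phi_n^\top$, with $(k,s)$ in place of $(r,k)$. This gives triples $(\mathcal F_n,L_n,\tilde L_n)$ that are independent across $n$. Let $\mathcal F=\bigcap_n\mathcal F_n$.

On $\mathcal F$ we have $(\Phi_nQ_n)^\dagger\Phi_n=Q_n^\top+L_n$. For $T\subseteq[N]$, put

$$\mathcal B_T=\mathcal X\times_{n\in T}(\mathrm{Id}-\Pi_n)\times_{n\notin T}\Pi_n .$$

Orthogonality gives $\sum_{T\ne\emptyset}\|\mathcal B_T\|_F^2=\|\mathcal X-\hat{\mathcal X}_2\|_F^2$ and, on $\mathcal F$,

$$\|\mathcal X-\hat{\mathcal X}_1\|_F^2=\|\mathcal X-\hat{\mathcal X}_2\|_F^2+\Big\|\sum_{T\neq\emptyset}\mathcal B_T\times_{n\in T}L_n\times_{n\notin T}Q_n^\top\Big\|_F^2 .$$

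If independent matrices $A_n$ satisfy $\mathbb E\|A_nv\|^2\le\alpha_n\|v\|^2$ for all $v$, then applying them along distinct modes multiplies the expected squared norm by at most $\prod_n\alpha_n$. We may therefore replace each $L_n$ by $\tilde L_n$, one mode at a time. On $\mathcal F$, this changes the sum by $o(1)\|\mathcal X-\hat{\mathcal X}_2\|_F$ in $L^2$.

After the replacement, drop the indicator of $\mathcal F$. The summands are orthogonal in $L^2$, because the $\tilde L_n$ are independent and centered. Let $\Delta=k/(s-k)\le1$. Summand $T$ has second moment at most

$$(\Delta+o(1))^{|T|}\|\mathcal B_T\|_F^2\le(\Delta+o(1))\|\mathcal B_T\|_F^2 .$$

Set $\mathcal E_1=\mathcal E_2\cap\mathcal F$ and average over the $\Omega_n$. This proves part (a).

**The converse.** Let $\ell=k^3$ and $\eta=(8N\ell\Lambda)^{-1/2}$. Let $m'$ be the least power of two allowed by Theorem 3.2(b). Take normalized indicators $w_1,\dots,w_{r+\ell}$ of disjoint sets of size $m'$, and define

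$$\mathcal X=\sum_{i\le r}w_i^{\otimes N}+2\eta\sum_{i>r}w_i^{\otimes N}.$$

Then $\tau^2=4N\ell\eta^2=1/(2\Lambda)$. The right singular vectors $w_i^{\otimes(N-1)}$ of each unfolding are normalized indicators of disjoint sets of size $m=(m')^{N-1}$.

In the rows of $\Omega_n$ indexed by the first $r$ sets, use the matrix of Theorem 3.2(b) with $z=z_0$. Fill all other rows independently. In the basis $(w_i)$,

$$G_n=\begin{pmatrix}Y\\2\eta Y_2\end{pmatrix},$$

where $Y_2\in\mathbb R^{\ell\times k}$ has independent centered entries of variance 1 and fourth moment at most 3. Thus $\mathbb E\|Y_2^\top Y_2/\ell-\mathrm{Id}\|_F^2\le2/k$, and $\sigma_{\min}(Y_2)\ge1$ with probability $1-o(1)$. In that case $G_n$ has rank $k$, and $Q_n$ spans exactly its range.

With probability at least $\varphi_--o(1)$ there is, in addition, a unit vector $u\in\mathbb R^r$ with $\|Y^\top u\|\le\eta$. Put $\bar u=\sum_{i\le r}u_iw_i$. For every $a\in\mathbb R^k$,

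$$|\langle\bar u,G_na\rangle|\le\eta\|a\|\le\tfrac12\|G_na\|.$$

Hence $\|\Pi_n\bar u\|\le1/2$. The vector $\bar u$ is the image of a unit vector under $X^{(n)}$, so

$$\|(\mathrm{Id}-\Pi_n)X^{(n)}\|_F^2\ge3/4>\Lambda\tau^2 .$$

This event in any one mode implies (3.3). The modes are independent, which proves part (b). □

### A.2 Proof for Theorem 3.2

Part (a) is Lemma B.1 applied with $\min\{d,d_0\}$, since $K_{d_0}(z)\ge r^2$ by Lemma E.1.

For part (b), first suppose that $t\equiv2,3\pmod4$, $z=z_0$ and $y>1/4$. Then $K_{d+1}(z_0)=1+K_d(z_0)/y\le5K_d(z_0)$, so the claim follows from the one for $4(d+1)$-wise independence. If $K_d(z)>r\ln r$, the claimed probability is $o(1)$ and there is nothing to prove. In every remaining case, Lemma C.1 applies with $D=\lfloor t/2\rfloor$.

A standard Gaussian $r\times k$ matrix can be generated as

$$Z=U\operatorname{diag}\big(\sqrt{k\lambda(x_i)}\big)W^\top,$$

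where $U$ is Haar orthogonal, $W\in\mathbb R^{k\times r}$ is a Haar orthonormal frame, and $U$, $W$ and the rescaled spectrum $x$ are independent. Let $\mathcal A$ be the event that $x$ is regular in the sense of Lemma E.2. Then $\mathbb P(\mathcal A)=1-o(1)$.

On $\mathcal A$, draw $x'$ by Lemma C.1, independently of $U$ and $W$, and set

$$Z'=U\operatorname{diag}\big(\sqrt{k\lambda(x_i')}\big)W^\top .$$

The square roots are real because all $x_i'\ge z_0$. Off $\mathcal A$, set $Z'=Z$.

Let $p$ be a polynomial of degree at most $t$ in the matrix entries. Its average $\mathbb E_{U,W}\,p(U\operatorname{diag}(\sigma)W^\top)$ is a polynomial in $\sigma$ that is invariant under permutations and sign changes. It is therefore a symmetric polynomial of degree at most $D$ in the $\sigma_i^2$, and hence in the $x_i$. Lemma C.1(iii) gives

$$\mathbb E[1_{\mathcal A}\,p(Z')]=\mathbb E[1_{\mathcal A}\,p(Z)].$$

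Next we bound the entries. If $d\ge1$, then (E.2) gives $|z|=\tilde O(\sqrt r)$. If $d=0$, then $z=z_0$ and $\lambda(\pm z_0)\le4$. So on $\mathcal A$ all entries of $Z$ and $Z'$ are at most $k$ in absolute value. Also $t\le4d_0+3\le k$.

Apply Lemma D.1 with $M=rk$, $R=k$ and tolerance $\eta/k$. Arrange its variables as a matrix $\Omega$ whose normalized block sums are the entries of $V^\top\Omega$. On $\mathcal A$ we have $\|V^\top\Omega-Z'\|_F\le\eta$, except with probability at most $1/k$. Lemma C.1(ii) and Weyl's inequality finish the proof. □

### A.3 Proof for Corollary 3.3

Fix $z=\pm(\rho+\rho^{-1})$ with $\rho>1$. By (E.2),

$$K_d(z)=r^{(\theta/2)\ln\rho+o(1)},$$

and this is unchanged if $t$ is rounded up to a multiple of four.

If $\rho>e^{2/\theta}$, Theorem 3.2(a) excludes eigenvalues beyond $z$. There are never eigenvalues below $z_0$. If $\rho<e^{2/\theta}$ and $z\ge z_0$, Theorem 3.2(b) with $\eta=1/2$ places an eigenvalue of $H$ at $\lambda(z)+o(1)$ with probability $1-o(1)$. Let $\lambda(z)$ approach either endpoint from inside, sufficiently slowly. □

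## Appendix B Probabilistic Analysis of the Sketch Error

Let $V$ be arbitrary and let $\Omega$ be $t$-wise Gaussian. Define

$$q_{j,z}(x)=K_j(z)^{-1}\sum_{i\le j}P_i(z)P_i(x).$$

Then $q_{j,z}(z)=1$ and $\int q_{j,z}^2\,d\mu=1/K_j(z)$. By Cauchy–Schwarz, this is the least value of $\int q^2d\mu$ over polynomials of degree at most $j$ with $q(z)=1$.

**Lemma B.1.** *Let $z$ be admissible and $j\le\min\{d,d_0\}$. The probability that $J$ has an eigenvalue $x$ with $x/z\ge1$ is at most $(1+o(1))\,r/K_j(z)$.*

*Proof.* Let $q=q_{j,z}$. All zeros of the $P_i$ lie in $(-2,2)$, so $P_i(x)P_i(z)\ge P_i(z)^2$ when $x/z\ge1$. Hence $q(x)\ge1$ there, and the probability is at most $\mathbb E\operatorname{tr}q(J)^2$.

This trace has degree at most $4j\le t$ in $\Omega$, so we may compute it under full independence. Lemma E.2(b) and (E.1) show that it equals $(1+\tilde O(r^{-1/4}))\,r\int q^2d\mu$. □

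When $H$ is invertible, define

$$L=k^{-1}H^{-1}Y\Omega^\top(\mathrm{Id}-VV^\top)=(Y^\top)^\dagger\Omega^\top(\mathrm{Id}-VV^\top).$$

**Lemma B.2.** *There are an event $\mathcal E$, on which $H$ is invertible, and a centered random matrix $\tilde L$, both determined by $V$ and $\Omega$, such that $\mathbb P(\mathcal E)\ge1-\varphi(r,k,t)-o(1)$. For every unit vector $e$,*

$$\mathbb E\|\tilde Le\|^2\le\frac r{k-r}+\tilde O(r^{-1/4}),\qquad \mathbb E\big[1_{\mathcal E}\|(L-\tilde L)e\|^2\big]=\tilde O(r^{-1/2}).$$

*Consequently $\mathbb E[1_{\mathcal E}\|Le\|^2]\le r/(k-r)+o(1)$.*

*Proof.* If $\varphi=1$, take $\mathcal E=\emptyset$ and $\tilde L=0$. Otherwise replace $d$ by $\min\{d,d_0\}$. We then have $d\ge1$, $K_d(z_0)>r$ and $r/K_d(z_0)\le\varphi+1/r$. Since $K_d(z_0)\le y^{-d}/(1-y)$, we also have $y^d=\tilde O(1/r)$.

Let $\mathcal E=\{\lambda_{\min}(H)>r^{-1/4}\}$, and define the admissible point $z$ by $\lambda(z)=r^{-1/4}$. As a polynomial in $\lambda$, each $P_j$ has all its zeros above $(1-\sqrt y)^2$. Therefore, for $j\le d$,

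$$\frac{|P_j(z)|}{|P_j(z_0)|}\ge\Big(1-\frac{r^{-1/4}}{(1-\sqrt y)^2}\Big)^{d}=1-o(1).$$

Lemma B.1 gives the bound on $\mathbb P(\mathcal E)$.

Regard $q=q_{d-1,z_0}$ as a polynomial in $\lambda$, so that $q(0)=1$ and

$$y\int q^2d\mu=y/K_{d-1}(z_0)\le y^d=\tilde O(1/r). \tag{B.1}$$

Define $\tilde L$ by replacing $H^{-1}$ in $L$ with $\psi(H)$, where $\psi(\lambda)=(1-q(\lambda))/\lambda$. Both $L$ and $\tilde L$ vanish on the range of $V$, so assume $e\perp V$ and put $g=\Omega^\top e$.

If $\deg f\le d-1$, the vector $f(H)Yg$ has degree at most $2d$ in $\Omega$. Its first two moments may therefore be computed under full independence, where $g$ is independent of $Y$. Its mean is zero, and Lemma E.2(b) and (E.1) give

$$\mathbb E\|k^{-1}f(H)Yg\|^2=k^{-1}\mathbb E\operatorname{tr}Hf(H)^2=(1+\tilde O(r^{-1/4}))\,y\int\lambda f^2d\mu . \tag{B.2}$$

Take $f=\psi$. By the triangle inequality, (B.1) and $\int\lambda^{-1}d\mu=1/(1-y)$,

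$$\Big(y\int\lambda\psi^2d\mu\Big)^{1/2}\le\Big(\frac y{1-y}\Big)^{1/2}+\tilde O(r^{-1/2}).$$

Since $y/(1-y)=r/(k-r)=\tilde O(1)$, this proves the first estimate.

For the second, $(L-\tilde L)e=k^{-1}H^{-1}q(H)Yg$, and $H^{-1}$ has operator norm at most $r^{1/4}$ on $\mathcal E$. Apply (B.2) with $f=q$, and then (B.1). □

## Appendix C Planting an Outlier

**Lemma C.1.** *Let $z$ be admissible with $K_d(z)\le r\ln r$. Assume one of the following.*

- *Even case: $D=2d\ge2$. Put $\vartheta=1$.*
- *Odd case: $D=2d+1$, $z=z_0$ and $y\le1/4$. Put $\vartheta=1/10$.*

*For every regular $x\in\mathbb R^r$ there is a random $x'\in\mathbb R^r$, whose law depends measurably on $x$, such that:*

*(i) each coordinate equals $z$, equals $-z$ (odd case only), or has absolute value at most $2+r^{-1/8}$;*

*(ii) some coordinate equals $z$ with probability at least $\min\{1,\vartheta r/K_d(z)\}-1/\ln r$;*

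*(iii) $\mathbb EF(x')=F(x)$ for every symmetric polynomial $F$ of degree at most $D$.*

*Proof.* Let $f_j(x)=T_j(x/2)$, where $T_j$ is the Chebyshev polynomial. By Lemma E.1 and the bound on $K_d(z)$, we have $d<d_0$ and

$$|f_j(\pm z)|=\tilde O(\sqrt r)\qquad(j\le d). \tag{C.1}$$

**Step 1: a quadrature with an atom at $z$.** Let $\chi(x)=1-x/z$ in the even case and $\chi(x)=1-x^2/z^2$ in the odd case. This function is positive on $[-2,2]$. Let $P$ be the orthogonal polynomial of degree $d$ for the measure $\chi\mu$. Its zeros are simple and lie in $(-2,2)$.

Let $\pi$ be the interpolatory quadrature for $\mu$ on the zeros of $\chi P$. Dividing a polynomial of degree at most $D$ by $\chi P$ leaves a quotient of degree less than $d$. By orthogonality, $\pi$ is therefore exact through degree $D$.

All weights are positive. For a zero $a$ of $P$, apply exactness to $\chi P^2/(x-a)^2$. For the outer nodes, apply it to $P^2$ in the even case and to $(1\pm x/z)P^2$ in the odd case. Thus $\pi$ is a probability measure.

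The same test polynomials and the extremal property of $K_d$ give

$$\pi\{z\}\ge\vartheta/K_d(z).$$

In the odd case this uses $|z|\ge5/2$, so that $(1+x/z)/2\ge1/10$ on $[-2,2]$. In that case, exactness for $q_{d,-z}^2$ and (E.2) also give $\pi\{-z\}\le1/K_d(-z)\le C\pi\{z\}$.

Set $\beta=1/\ln r$, $\kappa=\min\{1-\beta,\ 1/(r\pi\{z\})\}$ and $\nu=\kappa\pi+(1-\kappa)\mu$. Then $\nu$ matches $\mu$ through degree $D$, and

$$\nu\ge\beta\mu,\qquad r\nu\{z\}=\min\{1,(1-\beta)r\pi\{z\}\},\qquad r\nu\{-z\}\le C_1$$

for an absolute integer $C_1\ge 1$.

**Step 2: discretization.** Reserve $C_1+1$ coordinates, and call their values $\zeta_a$. The first equals $z$ with probability $r\nu\{z\}$ and is zero otherwise. Each of the others equals $-z$ with probability $r\nu\{-z\}/C_1$ and is zero otherwise. This ensures (ii).

Place the remaining coordinates $\xi_i$ at equally spaced quantiles of the normalized restriction of $\nu$ to $[-2,2]$. Their counting function differs by $O(1)$ from the distribution function of $r\nu|_{[-2,2]}$. Integration by parts and Lemma E.1 give

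$$\sum_if(\xi_i)=r\int_{[-2,2]}f\,d\nu+\tilde O(\|f\|)\qquad(\deg f\le2D). \tag{C.2}$$

Define a linear functional $E$ on polynomials of degree at most $D$ by $E(1)=0$ and

$$E(f_j)=\sum_if_j(x_i)-\sum_if_j(\xi_i)-\begin{cases}\sum_af_j(\zeta_a),&1\le j\le d,\\[2pt] \mathbb E\sum_af_j(\zeta_a),&d<j\le D.\end{cases}$$

Regularity gives $\sum_if_j(x_i)=r\int f_j\,d\nu+\tilde O(r^{4/5})$. By construction, $\mathbb E\sum_af_j(\zeta_a)=r\int_{\{\pm z\}}f_j\,d\nu+O(1)$. Together with (C.2), and with (C.1) when $j\le d$, these show that $E(f_j)=\tilde O(r^{4/5})$.

The nonconstant Chebyshev coefficients of a polynomial $f$ are at most $4\|f'\|$ in absolute value. Hence

$$|E(f)|\le\tilde O(r^{4/5})\,\|f'\|\qquad(\deg f\le D). \tag{C.3}$$

**Step 3: exact correction.** We find a polynomial $h$ of degree less than $D$, with $\|h\|\le r^{-1/8}$, such that

$$\sum_i\big[f(\xi_i+h(\xi_i))-f(\xi_i)\big]=E(f)\qquad(\deg f\le D). \tag{C.4}$$

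On polynomials of degree less than $D$, let $\langle g,h\rangle=r^{-1}\sum_ig(\xi_i)h(\xi_i)$. From (C.2), $\nu\ge\beta\mu$ and (E.1), we obtain $\|g\|^2\le\tilde O(1)\langle g,g\rangle$. So this is an inner product, and a functional bounded by $a\|g\|$ is represented by a polynomial of sup norm $\tilde O(a)$.

Put

$$R_h(f)=r^{-1}\sum_i\big[f(\xi_i+h(\xi_i))-f(\xi_i)-f'(\xi_i)h(\xi_i)\big].$$

Define $\Psi(h)$ by requiring $\langle\Psi(h),f'\rangle=E(f)/r-R_h(f)$ for all $f$ of degree at most $D$. This is well defined because the right side vanishes on constants.

By (C.3), $\|\Psi(0)\|=\tilde O(r^{-1/5})$. If $\|h\|,\|\tilde h\|\le r^{-1/8}$, then Lemma E.1(b) bounds $f''$ by $\tilde O(\|f'\|)$ at all relevant points. Therefore

$$|R_h(f)-R_{\tilde h}(f)|\le\tilde O(r^{-1/8})\,\|f'\|\,\|h-\tilde h\|.$$

So $\Psi$ has Lipschitz constant $o(1)$ on the ball of radius $r^{-1/8}$, and maps that ball into itself. Its unique fixed point there satisfies (C.4) and depends continuously on $E$.

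**Step 4: joint moments.** Let $x'$ consist of the $\zeta_a$ and the points $\xi_i+h(\xi_i)$. Then (i) holds. By (C.4), the power sums of $x'$ of degree at most $d$ equal those of $x$ in every outcome. The power sums of degrees $d+1,\dots,D$ equal those of $x$ in expectation.

A symmetric polynomial of degree at most $D$ is a linear combination of products of power sums of total degree at most $D$. Since $D<2(d+1)$, each product has at most one factor of degree greater than $d$. Its expectation is therefore unchanged, which proves (iii). □

## Appendix D From Matching Moments to Exact Independence

**Lemma D.1.** *Let $t\ge2$, $R\ge1$ and $0<\eta\le1/2$. Let $Z\in\mathbb R^M$ be standard Gaussian, let $Z'$ be another random vector, and let $\mathcal A$ be an event on which $\|Z\|_\infty,\|Z'\|_\infty\le R$. Suppose that*

$$\mathbb E[1_{\mathcal A}\,p(Z)]=\mathbb E[1_{\mathcal A}\,p(Z')]\qquad(\deg p\le t).$$

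*For every power of two $m\ge(MRt/\eta)^C$, there is a $t$-wise sign array $(\omega_{b,i})_{b\le M,\,i\le m}$, coupled with $(Z',\mathcal A)$, whose sums $S_b=m^{-1/2}\sum_i\omega_{b,i}$ satisfy*

$$\mathbb P\big(\mathcal A\cap\{\|S-Z'\|_\infty>\eta\}\big)\le\eta .$$

*There is also a $t$-wise Gaussian array with this property.*

*Proof for signs.* The sums lie in the lattice $h\mathbb Z$, where $h=2/\sqrt m$. Let $B$ be the density of a sum of $t+1$ independent uniform variables on $[-\frac12,\frac12]$. Round a real number $a$ to the lattice point $v$ with probability $B((v-a)/h)$. This moves $a$ by at most $(t+1)h/2\le\eta$.

The Fourier transform of $B$ vanishes to order $t+1$ at every nonzero integer. So for $0\le j\le t$, the continuous periodic function

$$a\mapsto\sum_{v\in h\mathbb Z}(v-a)^jB((v-a)/h)$$

has no nonconstant Fourier modes, and is constant. For $j=0$ it equals one. It follows that the $j$th moment of the rounded value is a polynomial of degree $j$ in $a$.

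Round the coordinates of $Z$ and of $Z'$ independently. Let $\alpha$ and $\alpha'$ be the resulting laws restricted to $\mathcal A$. These two subprobability measures have the same moments through degree $t$, and both are supported where $\|v\|_\infty\le R+1$.

Let $\beta$ be the law of $S$ for fully independent signs, and let $\gamma$ be the standard normal density. For $\|v\|_\infty\le R+1$, the definition of the rounding and Stirling's formula give, respectively,

$$\alpha(v)\le e^{CMRth}\prod_bh\gamma(v_b),\qquad \beta(v)\ge e^{-CMR^4/m}\prod_bh\gamma(v_b).$$

For the stated $m$, we get $(1-\eta)\alpha\le\beta$. Therefore

$$\beta'=\beta-(1-\eta)\alpha+(1-\eta)\alpha'$$

is a probability law on attainable sums, with the same moments as $\beta$ through degree $t$.

Draw $S$ from $\beta'$, and then draw the signs uniformly subject to these sums. Given $S$, the expectation of a product of $j$ distinct signs from block $b$ is a Krawtchouk polynomial of degree $j$ in $S_b$. Different blocks are conditionally independent. Hence every product of at most $t$ signs has the same expectation as under $\beta$, which is equivalent to $t$-wise independence.

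For the coupling, take $S$ to be the rounding of $Z'$ when $\mathcal A$ and an independent event of probability $1-\eta$ both occur. Otherwise draw $S$ from the normalization of $\beta-(1-\eta)\alpha$.

*Proof for Gaussians.* Draw independent magnitudes $a_{b,i}$ distributed as $|N(0,1)|$, independently of $(Z,Z',\mathcal A)$, and condition on them. We choose signs $\sigma_{b,i}$ that are $t$-wise independent for every value of the magnitudes. The array $\omega_{b,i}=a_{b,i}\sigma_{b,i}$ is then $t$-wise Gaussian.

Let $q$ be a power of two in $[m^\epsilon,2m^\epsilon)$, where $\epsilon>0$ is a small absolute constant. Sort the magnitudes in each block and split them into $q$ consecutive groups of equal size. Let $\bar a_{b,i}$ be the least magnitude in the group of $i$. Let $c_b\in\mathbb R^q$ list these $q$ minima divided by $\sqrt q$.

With $a_*=\max_{b,i}a_{b,i}$, the ranges of the groups in a block sum to at most $a_*$. Hence

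$$m^{-1}\sum_i(a_{b,i}-\bar a_{b,i})^2\le a_*^2/q,\qquad \mathbb Ea_*^2\le C\ln(Mm). \tag{D.1}$$

Since $\|c_b\|^2=m^{-1}\sum_i\bar a_{b,i}^2$, it also follows that $\mathbb E(\|c_b\|-1)^2\le C\ln(Mm)/q$.

Let $g_b$ be independent standard Gaussian vectors in $c_b^\perp$, and put

$$\tilde Z_b=Z_b\frac{c_b}{\|c_b\|}+g_b,\qquad \tilde Z_b'=Z_b'\frac{c_b}{\|c_b\|}+g_b .$$

Then $\tilde Z$ is standard Gaussian in $\mathbb R^{Mq}$. The two vectors have equal moments through degree $t$ on $\mathcal A\cap\{\sum_b\|g_b\|^2\le Mq^2\}$, as one sees by conditioning on the $g_b$. The added condition fails with probability at most $1/q$.

Apply the sign case to these vectors, with groups of size $m/q$, bound $R+q\sqrt M$ and tolerance $1/q$. Its size requirement holds if $\epsilon$ is small and the exponent $C$ in the statement is large. Let $\tilde S_b\in\mathbb R^q$ be the resulting normalized group sums. Then

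$$S_b-Z_b'=m^{-1/2}\sum_i(a_{b,i}-\bar a_{b,i})\sigma_{b,i}+\langle c_b,\tilde S_b-\tilde Z_b'\rangle+(\|c_b\|-1)Z_b' .$$

Remove from $\mathcal A$ the two exceptional events, whose total probability is at most $2/q$. On what remains, each of the three terms has second moment at most $CR^2\ln(Mm)/q$. For the first, use pairwise independence and (D.1). For the second, use $\|\tilde S_b-\tilde Z_b'\|\le q^{-1/2}$. For the third, use $|Z_b'|\le R$.

Markov's inequality and a union bound show that the failure probability is at most

$$2/q+CMR^2\ln(Mm)/(q\eta^2)\le\eta. \qquad\square$$

## Appendix E Technical Lemmas

### E.1 Polynomials

For $|x|\ge2$, define $\rho(x)\ge1$ by $\rho+\rho^{-1}=|x|$.

**Lemma E.1.**

*(a) We have $P_j(z_0)^2=y^{-j}$ and $\int\lambda^{-1}d\mu=1/(1-y)$.*

*(b) Let $\deg f\le D$, where $D\ge1$. Then $\|f'\|\le D^2\|f\|$, and $|f(x)|\le\rho(x)^D\|f\|$ for $|x|\ge2$. In particular, $|f(x)|\le3\|f\|$ for $|x|\le2+D^{-2}$. Moreover,*

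$$\|f\|^2\le4(D+1)^3\int f^2d\mu . \tag{E.1}$$

*(c) For $|z|>2$ and $\rho=\rho(z)$,*

$$(1-\sqrt y)^2\rho^{2d}\le K_d(z)\le4(1-\rho^{-2})^{-3}\rho^{2d}. \tag{E.2}$$

*In particular, $K_{d_0}(z)\ge r^2$ for admissible $z$.*

*Proof.* Let $u_j(x)=U_j(x/2)$ be the orthonormal polynomials of the semicircle law, with $u_{-1}=0$. Their generating function gives $1/\lambda=\sum_j(-\sqrt y)^ju_j$. Hence $\int u_j\,d\mu=(-\sqrt y)^j$ and $\int\lambda^{-1}d\mu=\sum_jy^j$.

The polynomials $P_j=u_j+\sqrt y\,u_{j-1}$ therefore have $\mu$-mean zero for $j\ge1$. They satisfy $P_0=1$, $P_1=x+\sqrt y$ and $P_{j+1}=xP_j-P_{j-1}$. By Favard's theorem they are orthonormal for $\mu$. The recurrence gives $P_j(z_0)=(-1/\sqrt y)^j$, proving (a).

The first claims in (b) are the classical inequalities of Markov and Chebyshev. The density of $\mu$ with respect to the semicircle law lies between $1/4$ and $(1-\sqrt y)^{-2}$. Expanding $f$ in the $u_j$ and using $\|u_j\|=j+1$ gives (E.1).

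The same density comparison, the extremal property of $K_d$, and the bounds $\rho^j\le|u_j(z)|\le\rho^j/(1-\rho^{-2})$ give (E.2). The last claim follows from $\rho\ge1+\sqrt{|z|-2}$. □

### E.2 The Fully Independent Spectrum

Call $x\in\mathbb R^r$ *regular* if $\max_i|x_i|\le2+r^{-1/4}$ and its empirical measure $\hat\mu$ satisfies $W_1(\hat\mu,\mu)\le r^{-1/5}$. Here $W_1$ is the Wasserstein distance.

**Lemma E.2.** *Suppose $Y$ has independent standard normal entries. Uniformly in $k$:*

*(a) the spectrum of $J$ is regular with probability $1-o(1)$;*

*(b) for $\deg f\le2d_0+1$, we have $r^{-1}\mathbb E\operatorname{tr}f(J)=\int f\,d\mu+\tilde O(r^{-1/4})\|f\|$.*

*Proof.* By [17, Theorem II.13], all singular values of $Y$ lie within $\sqrt r+u$ of $\sqrt k$, except with probability $2e^{-u^2/2}$. Thus

$$\mathbb P\big(\max_i|x_i|>2+4u/\sqrt r+u^2/r\big)\le2e^{-u^2/2}. \tag{E.3}$$

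By [16], $YY^\top$ has the same spectral law as $BB^\top$, where $B$ is lower bidiagonal with independent entries $B_{ii}\sim\chi_{k-i+1}$ and $B_{i+1,i}\sim\chi_{r-i}$. Put

$$a(v)=-2\sqrt y\,v,\qquad b(v)=\sqrt{(1-v)(1-yv)}\qquad(0\le v\le1).$$

The diagonal and off-diagonal entries of $(BB^\top-(k+r)\mathrm{Id})/\sqrt{rk}$ equal $a(i/r)$ and $b(i/r)$ up to $O(r^{-1/2})$ in $L^2$. The only exception is the first diagonal entry, whose error is $O(1)$. Both functions are bounded and Hölder continuous with exponent $1/2$, uniformly in $y$.

Split the indices into consecutive blocks of length comparable to $\sqrt r$. Freeze $a$ and $b$ on each block, and delete the entries joining different blocks. The expected squared Frobenius norm of the total change is $O(\sqrt r)$. A frozen block of length $l$ has eigenvalues $a+2b\cos(\pi j/(l+1))$.

The Hoffman–Wielandt inequality now gives $\mathbb EW_1(\hat\mu,\mu^*)\le Cr^{-1/4}$. Here $\mu^*$ is the law of $a(v)+2b(v)\cos\phi$ for independent uniform $v\in[0,1]$ and $\phi\in[0,\pi]$. This law depends only on $y$. Replacing $(r,k)$ by $(lr,lk)$ and letting $l\to\infty$ identifies it with $\mu$, by the Marchenko–Pastur theorem. Markov's inequality and (E.3) prove (a).

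For (b), extend $f$ by constants outside $[-2-r^{-1/4},2+r^{-1/4}]$. By Lemma E.1(b), the extension has Lipschitz constant $\tilde O(\|f\|)$, so it satisfies the required estimate. By (E.3), it agrees with $f$ on the whole spectrum except with probability $2e^{-\sqrt r/C}$.

Let $D=2d_0+1$. We have $|f(x)|\le\max\{2,|x|\}^D\|f\|$, and (E.3) gives $\mathbb E\max_i|x_i|^{2D}\le C^D$. By Cauchy–Schwarz, the exceptional event contributes at most $C^De^{-\sqrt r/C}\|f\|$, which is negligible. □
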